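# An Unknown Link Can Make Active Regression of Single-Index Models Easier

Claude

*Autonomous unpublished manuscript*

## Abstract

Active regression for single-index models asks for a $(1+\epsilon)$-approximate minimizer of $\|f(Ax)-b\|_p^p$ from few entries of $b$. For a prescribed Lipschitz link $f$, the worst-case query complexity is $\tilde\Theta(d^{1\vee p/2}/\epsilon^{2\vee p})$. In, Li, Tai and Wu recently proved the same upper bound for an unknown link. We ask whether the lower bound carries over as well, and show that it fails exactly when $1<p<2$. In this range, for $d\ge 1/\epsilon$, the unknown-link problem takes $\tilde\Theta(d/\epsilon^{p})$ adaptive queries and $\tilde\Theta(d/\epsilon^{1+p/2})$ non-adaptive queries. Both are polynomially below the $d/\epsilon^2$ needed for a prescribed link, and adaptivity gives a polynomial saving. The adaptive bound also suffices to compete with every link and every index at once. The algorithm samples according to online forecasts of the label magnitudes.

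## 1 Introduction

In active $\ell_p$-regression, a matrix $A\in\mathbb R^{n\times d}$ is given and the entries of $b\in\mathbb R^n$ can be read one at a time. The aim is to minimize $\|Ax-b\|_p$ up to a factor $1+\epsilon$. It suffices to read $\tilde O(d/\epsilon^2)$ entries for $p=1$ [3] and $\tilde O(d/\epsilon)$ entries for $1<p\le2$ [4, 16].

A single-index model applies a link function to each entry of $Ax$. Let $\mathsf{Lip}_1$ be the set of $1$-Lipschitz functions $f:\mathbb R\to\mathbb R$ with $f(0)=0$. The problem with an unknown link is

$$\mathsf{OPT}=\min_{f\in\mathsf{Lip}_1,\ x\in\mathbb R^d}\|f(Ax)-b\|_p^p. \tag{1}$$

Let $(f^*,x^*)$ be a minimizer for which $\|Ax^*\|_p$ is least. An algorithm must return, with probability at least $0.9$, a pair $(\hat f,\hat x)\in\mathsf{Lip}_1\times\mathbb R^d$ such that

$$\|\hat f(A\hat x)-b\|_p^p\le(1+\epsilon)\mathsf{OPT}+\epsilon\|Ax^*\|_p^p. \tag{2}$$

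In the problem with a known link, both $f^*$ and $\hat f$ equal a prescribed function.

Gajjar, Hegde and Musco [7] gave a constant-factor approximation for a known link and $p=2$. Gajjar et al. [9] reduced the number of queries and allowed unknown links. For a known link, Li and Tai [15] obtained (2) with $\tilde O(d^{1\vee p/2}/\epsilon^{2\vee p})$ queries and proved a lower bound of $\Omega(d/\epsilon^2)$. In, Li, Tai and Wu [10] proved the matching lower bound for $p>2$. They also extended the upper bound to unknown links, using non-adaptive queries.

These results may appear to settle problem (1). However, the lower bounds in [10, 15] require the algorithm to output a prescribed link, and an algorithm for (1) is under no such obligation. Is an unknown link really as hard as a known one?

### 1.1 Our Results

For $1<p<2$ it is easier.

**Theorem 1.1** (Informal version of Theorem 3.2). *Let $1<p<2$. Guarantee (2) can be achieved with*

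$$\tilde O\!\left(\frac d{\epsilon^p}+\min\left\{\frac1{\epsilon^{1+1/p}},\frac{d^{1/p}}{\epsilon^{3/2}}\right\}\right)$$

*adaptive queries, or with $\tilde O(d/\epsilon^{1+p/2})$ non-adaptive queries.*

The adaptive bound is $\tilde O(d/\epsilon^p)$ whenever $p\ge3/2$ or $d\ge1/\epsilon$. The best previous bound was $\tilde O(d/\epsilon^2)$ [10]. We also prove lower bounds that hold whichever link the algorithm outputs.

**Theorem 1.2** (Informal version of Theorem 4.2). *Let $d\gtrsim\log(d/\epsilon)$. Guarantee (2) requires $\tilde\Omega(d^{1\vee p/2}/\epsilon^p)$ queries for $p>1$, and $\Omega(d/\epsilon^2)$ queries for $p=1$. For $1<p<2$, non-adaptive algorithms require $\tilde\Omega(d/\epsilon^{1+p/2})$ queries.*

Together with the upper bound of [10], this determines the query complexity for every $p\ge1$ when $d\ge1/\epsilon$, up to logarithmic factors.

| | $p=1$ | $1<p<2$ | $p\ge2$ |
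|---|---|---|---|
| Known link, worst case [10, 15] | $d/\epsilon^2$ | $d/\epsilon^2$ | $d^{p/2}/\epsilon^p$ |
| Unknown link, non-adaptive | $d/\epsilon^2$ | $d/\epsilon^{1+p/2}$ | $d^{p/2}/\epsilon^p$ |
| Unknown link, adaptive | $d/\epsilon^2$ | $d/\epsilon^{p}$ | $d^{p/2}/\epsilon^p$ |

The weaker condition $d\gtrsim\log(d/\epsilon)$ is enough except in the adaptive case with $1<p<3/2$.

The minimizer $x^*$ changes when the link is freed, so one might suspect that the saving comes from a larger additive term in (2). The next result rules this out.

**Theorem 1.3** (Informal version of Theorem 3.3). *Let $1<p<2$, and suppose that $p\ge3/2$ or $d\ge1/\epsilon$. With $\tilde O(d/\epsilon^p)$ adaptive queries one can find $(\hat f,\hat x)$ such that*

$$\|\hat f(A\hat x)-b\|_p^p\le(1+\epsilon)\|f(Ax)-b\|_p^p+\epsilon\|Ax\|_p^p\qquad\text{for all }f\in\mathsf{Lip}_1,\ x\in\mathbb R^d. \tag{3}$$

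Thus the known-link benchmark itself can be met with fewer queries than the lower bound of [15], once the output may use another link. All our results concern queries. Our algorithms enumerate nets and do not run in polynomial time.

### 1.2 Technique Overview

**Upper Bound.** As $f$ and $x$ vary, the vectors $f(Ax)$ fill a linear space, whose dimension may be as large as $n$. We may therefore average candidate solutions and use the curvature of the loss. It is well known in statistics that aggregation can beat selection [1]. A related gap between convex and nonconvex constraints in active least squares appears in [8].

Curvature alone does not give $d/\epsilon$, because the noise may be concentrated on rows that are rarely sampled. Consider changing a prediction by $z$ where the labels have size $\sigma$. After a harmless truncation, the change in loss has range about $\epsilon^{1-p}|z|^p$. Its ratio of variance to drift is at most this range plus $\min\{\sigma^p,\epsilon^{-p/2}|z|^p\}$, up to constants.

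A non-adaptive sampler must prepare for the worst $\sigma$, which leads to $d/\epsilon^{1+p/2}$. A sampler that knew $\sigma$ could sample in proportion to $\sigma^p$. It would need Lewis weights only for the range, which leads to $d/\epsilon^p$.

The noise levels of $n$ rows cannot be learned from so few queries. Instead we produce forecasts of them that pass the tests used in the analysis, one test for each node of a chaining tree. This is defensive forecasting [17], implemented by a minimax step in each round as in [13]. Joint forecasts of means and moments appear in [11], and online chaining in [6]. Here the forecasts also determine the sampling probabilities. Lepski's method [14] then removes the need to know the scale of the solution.

**Lower Bound.** As in [10], we use nearly orthogonal rows and a thresholded link that isolates one of them. We repeat every row many times. No link can distinguish equal rows, so the argument applies to all output links. Hiding one large label, as in [10, 15], gives the adaptive bound. Hiding a group of slightly biased coins, of the kind used in [3], gives the non-adaptive bound.

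## 2 Preliminaries

**Notation.** We write $a\vee b=\max\{a,b\}$. All constants, including those in $\lesssim$ and $\asymp$, may depend on $p$. Tildes hide powers of $\log(nd/\epsilon)$, and $\epsilon$ is sufficiently small. Covering numbers are denoted by $\mathcal N$. Put

$$\mathcal L(y)=\|y-b\|_p^p,\qquad \mathcal Y_R=\{f(Ax):f\in\mathsf{Lip}_1,\ \|Ax\|_p\le R\}.$$

Rescaling the link shows that $\mathcal Y_R=R\,\mathcal Y_1$. Zero rows add the same constant to the loss of every model, so we delete them. A *class* is a maximal set of equal rows, and $V\subseteq\mathbb R^n$ is the space of vectors that are constant on each class.

**Lemma 2.1.** $\{f(Ax):f\in\mathsf{Lip}_1,\ x\in\mathbb R^d\}=V$.

*Proof.* Every $f(Ax)$ lies in $V$. Conversely, let $y\in V$. Choose $x$ whose inner products with the distinct rows are distinct and nonzero. After multiplying $x$ by a large number, the piecewise linear interpolant of $(0,0)$ and the points $((Ax)_i,y_i)$ is $1$-Lipschitz. ∎

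Hence $y^*=f^*(Ax^*)$ minimizes $\mathcal L$ over $V$.

**Curvature.** For $p>1$, let

$$\psi(r)=\operatorname{sgn}(r)|r|^{p-1},\qquad \phi(r)=\operatorname{sgn}(r)|r|^{p/2},\qquad \beta(r,z)=z^2(|r|+|z|)^{p-2},$$

with $\beta(0,0)=0$. We use the standard equivalences

$$|r-z|^p-|r|^p+p\psi(r)z\ \asymp\ \beta(r,z)\ \asymp\ (\phi(r)-\phi(r-z))^2. \tag{4}$$

Indeed, the outer expressions equal $p(p-1)z^2\int_0^1(1-s)|r-sz|^{p-2}ds$ and $\big(\frac p2z\int_0^1|r-sz|^{p/2-1}ds\big)^2$. Both integrals are homogeneous, and are continuous and positive on $\{|r|+|z|=1\}$.

Define a metric by $\rho(y,y')^2=\sum_i(\phi(b_i-y_i)-\phi(b_i-y_i'))^2$. The gradient of $\mathcal L$ at $y^*$ is orthogonal to $V$, so (4) gives

$$\mathcal L(y)-\mathcal L(y^*)\ \asymp\ \sum_i\beta(b_i-y_i^*,\,y_i-y_i^*)\ \asymp\ \rho(y,y^*)^2\qquad(y\in V). \tag{5}$$

For $p\le2$ we have $\beta(r,z)\le|z|^p$, so these quantities are $O(\|y-y^*\|_p^p)$.

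**Lewis weights.** For the upper bounds, let $1<p<2$ and assume without loss of generality that $A$ has rank $d$. Write $A_i$ for its rows. The Lewis weights [5] are positive numbers $\lambda_i$ with sum $d$ that satisfy

$$\lambda_i^{2/p}=A_i^\top\Big(\sum_j\lambda_j^{1-2/p}A_jA_j^\top\Big)^{-1}A_i.$$

Equal rows have equal weights. Set

$$w_i=\lambda_i+\frac1n,\qquad W=\sum_iw_i=d+1,\qquad u_i=w_i^{1/p},\qquad \|y\|_u=\max_i\frac{|y_i|}{u_i}.$$

A *Lewis sample* is an index $i$ drawn with probability $w_i/W$.

**Lemma 2.2.** *Every $y\in\mathcal Y_1$ has $\|y\|_u\le1$ and $\|y\|_p\le1$. For $0<t\le1$,*

$$\log\mathcal N(\mathcal Y_1,\|\cdot\|_u,t)\lesssim\min\{t^{-p},\,d+1/t\}\log(2n/t),$$

$$\log\mathcal N(\mathcal Y_1,\|\cdot\|_p,t)\lesssim(d+1/t)\log(2n/t).$$

This combines entropy estimates going back to [2] with the discretization of links in [9, 10]. Appendix A contains a proof.

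## 3 Upper Bound

Throughout this section, $1<p<2$. The main step is to compete with a finite set of models at a known scale.

**Theorem 3.1.** *Let $Y\subseteq\mathcal Y_1$ be finite and nonempty, $H=1\vee\log|Y|$, and $\epsilon,\delta\in(0,1/2)$. There is an algorithm that always returns $\hat y\in V$ with $\|\hat y\|_u\le1$ and has the following property. If $\|b\|_p\le1$, then with probability at least $1-\delta$,*

$$\mathcal L(\hat y)\le\min_{y\in Y}\mathcal L(y)+\epsilon.$$

*Up to powers of $\Lambda=\log(2nH/(\epsilon\delta))$, its adaptive version makes $O\big(d/\epsilon^p+\min\{H/\epsilon,\ d^{1/p}/\epsilon^{3/2}\}\big)$ queries, and its non-adaptive version makes $O(d/\epsilon^{1+p/2})$ queries.*

We describe the algorithm here and analyze it in Appendix B. Let $\eta=c\epsilon/\Lambda^3$ for a small constant $c$, and let $C_0$ be a large constant.

**The tree.** Put $K=\lceil\log_2H\rceil+1$ and $h_k=\min\{2^{kp},\,d+2^k,\,H\}$. There are nested partitions $\mathcal P_0=\{Y\},\mathcal P_1,\dots,\mathcal P_K$ of $Y$ with the following properties:

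- $\mathcal P_K$ consists of singletons;
- the cells of $\mathcal P_k$ have $\|\cdot\|_u$-diameter at most $2^{1-k}$;
- $\log|\mathcal P_k|\lesssim\Lambda^2h_k$.

For $k<K$, take the common refinement of the partitions induced by the covers in Lemma 2.2 at radii $2^{-1},\dots,2^{-k}$. For $k=K$, note that $h_K=H$. We regard cells at different levels as distinct.

For a cell $P$ at level $k\ge1$, let $I_{P,i}$ be the smallest interval containing $\{y_i:y\in P\}$. For the root, let $I_{P,i}=[-u_i,u_i]$. Write $\Pi_{P,i}$ for the nearest-point projection onto $I_{P,i}$. If $P$ has parent $P^-$, define

$$z_{P,i}(a)=\Pi_{P,i}(a)-\Pi_{P^-,i}(a),\qquad a\in[-u_i,u_i].$$

Along the cells $P_0\supseteq\dots\supseteq P_K=\{y\}$, the projections move monotonically from $a$ to $y_i$. Therefore the increments $z_{P_k,i}(a)$ have a common sign, and

$$\sum_{k=1}^Kz_{P_k,i}(a)=y_i-a,\qquad |z_{P_k,i}(a)|\le2^{2-k}u_i,\qquad |a+z_{P_k,i}(a)|\le u_i. \tag{6}$$

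**Forecasts and sampling rates.** Let $\tilde b_i$ be $b_i$ clipped to $[-u_i/\eta,u_i/\eta]$. A *forecast* for row $i$ is a pair $\theta=(a,\sigma)\in[-u_i,u_i]\times[0,u_i/\eta]$, consisting of a prediction and a label magnitude. The adaptive sampling rate is

$$\pi_i(\sigma)=C_0\left(\frac{w_i}{\eta^p}+\frac1\eta\max_{1\le k\le K}h_k\min\{\sigma^p,\ \eta^{-p/2}2^{-kp}w_i\}\right). \tag{7}$$

The non-adaptive rate is $\pi_i(\sigma)=2C_0w_i\eta^{-1-p/2}$. It is at least (7), because $h_k\le2^{kp}$ and $p\le1+p/2$.

**Tests.** Let $\Delta(r,z)=|r|^p-|r-z|^p$, the gain from moving a prediction by $z$ when its residual is $r$. By Young's inequality,

$$|\Delta(r,z)|\le p|z|(|r|+|z|)^{p-1}\le\eta|r|^p+3\eta^{1-p}|z|^p. \tag{8}$$

Let $\bar\Delta$ be $\Delta$ clipped at $\pm3\eta^{1-p}|z|^p$. Then $|\Delta-\bar\Delta|\le\eta|r|^p$.

For a label $B\in[-u_i/\eta,u_i/\eta]$, define one test for each cell $P\in\mathcal P_k$ with $k\ge1$, and one further test:

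$$G_P(i,\theta,B)=\frac{h_k}{\eta\,\pi_i(\sigma)}\Big(\bar\Delta\big(B-a,z_{P,i}(a)\big)-2\eta\sigma^p\Big),\qquad G_\circ(i,\theta,B)=\frac{\sigma^p-2|B|^p}{\pi_i(\sigma)}.$$

The test $G_P$ detects an improving increment, and $G_\circ$ detects overestimated magnitudes. All these objects depend on $i$ only through its class. Finally, put $\chi(g)=g/(1-g)$.

> **Algorithm 1** (Sampling by Forecasts)
>
> 1. Set $T=\lceil2C_0W\eta^{-1-p/2}\rceil$. Give the tests weights $\kappa_\circ=1/2$ and $\kappa_P=1/(2K|\mathcal P_k|)$ for $P\in\mathcal P_k$.
> 2. For $t=1,\dots,T$:
>    - For each class, with representative $i$, find a distribution $\nu$ on forecasts such that
>      $$\mathbb E_{\theta\sim\nu}\Big[\pi_i(\sigma)\sum_j\kappa_j\,\chi(G_j(i,\theta,B))\Big]\le0\quad\text{for all }|B|\le u_i/\eta. \tag{9}$$
>      Draw $\theta_i^t=(a_i^t,\sigma_i^t)$ from $\nu$ and use it for the whole class.
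>    - Select at most one row, choosing row $i$ with probability $\pi_i(\sigma_i^t)/T$.
>    - If row $i$ is selected, query $b_i$ and divide each $\kappa_j$ by $1-G_j(i,\theta_i^t,\tilde b_i)$.
> 3. Return $\hat y=\frac1T\sum_ta^t$.

With the non-adaptive rate, all rows can be selected in advance. Appendix C removes the assumption on the scale and proves the following two theorems.

**Theorem 3.2.** *There is an adaptive algorithm making $\tilde O\big(d\epsilon^{-p}+\min\{\epsilon^{-1-1/p},d^{1/p}\epsilon^{-3/2}\}\big)$ queries, and a non-adaptive algorithm making $\tilde O(d\epsilon^{-1-p/2})$ queries, with the following guarantee. With probability at least $0.9$, the output satisfies (2) and*

$$\|A\hat x\|_p\le2\max\{\|b\|_p,\|Ax^*\|_p\}.$$

**Theorem 3.3.** *There is an adaptive algorithm that makes $\tilde O\big(d\epsilon^{-p}+\min\{\epsilon^{-2},d^{1/p}\epsilon^{-3/2}\}\big)$ queries and satisfies (3) with probability at least $0.9$. If (3) is required only for one given link $f$ and all $x$, then $\tilde O(d/\epsilon^p)$ queries suffice.*

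Theorem 3.3 gives no bound on $\|A\hat x\|_p$, since its output pair comes from Lemma 2.1.

For $p<3/2$, some additive term in the adaptive bound is necessary: Theorem 4.2 gives $\Omega(\epsilon^{-3/2})$ already for $d=1$. We do not determine this term when $p<3/2$ and $d<1/\epsilon$.

## 4 Lower Bound

**Basic Setup.** Let $L=\log(2d/\epsilon)$, and let $C$ be a sufficiently large constant.

**Lemma 4.1.** *Suppose that $d\ge CL$ and $1\le Z\le1/\epsilon$. There are $N\gtrsim Z(d/L)^{1\vee p/2}$ unit vectors $v_1,\dots,v_N\in\mathbb R^d$, with $N\ge2$, such that $|\langle v_i,v_j\rangle|\le1/2$ for $i\ne j$ and $\sum_i|\langle v_i,v_j\rangle|^p\le2Z$ for all $j$.*

*Proof.* For any $N_0\ge2$, random sign vectors and Hoeffding's inequality give $N_0$ unit vectors in $\mathbb R^k$ whose pairwise inner products have absolute value at most $\sqrt{6\log N_0/k}$.

For $p\le2$, take $N_0=\lfloor2Z\rfloor$ and $k=\lceil24L\rceil$, and place copies of this family in $\lfloor d/k\rfloor$ orthogonal subspaces.

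For $p>2$, take $k=d$, $\tau=\sqrt{3pL/d}\le1/2$ and $N=N_0=\lfloor Z\tau^{-p}\rfloor$. Since $\log N\le pL/2$, the pairwise inner products have absolute value at most $\tau$. Each sum is then at most $1+N\tau^p\le2Z$. ∎

The *code matrix* $A$ consists of $m$ copies of each $v_j$. Let $\mathbf 1_j$ be the indicator of class $j$. For any real $c$, we have $c\mathbf 1_j=f(Ax)$ with $x=2|c|v_j$ and $f(t)=\operatorname{sgn}(c)\max\{t-|c|,0\}$. Consequently,

$$y^*=c\mathbf 1_j\quad\Longrightarrow\quad\|Ax^*\|_p^p\lesssim|c|^pmZ. \tag{10}$$

A *coin class* with bias $\alpha\le1/4$ and sign $s\in\{\pm1\}$ has $m$ independent $\pm1$ labels of mean $s\alpha$. In an instance with $N$ classes we take $m=\lceil C\alpha^{-2}\log(2N)\rceil$. With probability at least $0.99$, every coin class then has empirical mean $s\bar\alpha$ with $\bar\alpha\in[\alpha/2,2\alpha]$. On this event the following hold.

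- For $p>1$, the optimal value on the class is $sc$, where $\big(\frac{1+c}{1-c}\big)^{p-1}=\frac{1+\bar\alpha}{1-\bar\alpha}$, so $c\asymp\alpha$. By (4) and convexity, a prediction whose sign is not $s$ has excess loss $\Omega(m\alpha^2)$.
- For $p=1$, the optimal value is $s$. A prediction whose sign is not $s$ has excess loss at least $m\alpha/2$.

The Kullback–Leibler divergence between the two coins is at most $4\alpha^2$.

**Theorem 4.2.** *Suppose that an algorithm makes at most $q$ queries and achieves (2) with probability at least $0.9$ on every instance with $d$ columns and at most $(d/\epsilon)^C$ rows.*

1. *If $p>1$ and $d\ge CL$, then $q\gtrsim(d/L)^{1\vee p/2}\epsilon^{-p}$.*
2. *If $1<p<2$, $d\ge CL$ and the algorithm is non-adaptive, then $q\gtrsim(d/L)\epsilon^{-1-p/2}$.*
3. *If $p=1$, then $q\gtrsim d\epsilon^{-2}$. If $p>1$, then $q\gtrsim\epsilon^{-3/2}$.*

*Proof.* We give distributions over instances, so we may assume that the algorithm is deterministic. Its prediction $\hat y=\hat f(A\hat x)$ lies in $V$. Write $\hat y_{(j)}$ for its value on class $j$. Let $\gamma>0$ be a small constant; the constants in the bounds on excess loss below do not depend on it.

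*Part 1.* Use the code matrix with $Z=\gamma/\epsilon$ and $m=\lceil Z^{p-1}\rceil+1$. Give one uniformly random row the label $B=1+(m-1)^{1/(p-1)}\asymp Z$, and give all other rows the label $0$. Let $I$ be the class of the chosen row.

Since $(B-1)^{p-1}=m-1$, we have $y^*=\mathbf 1_I$. Also $\mathsf{OPT}\le B^p\lesssim mZ$. By (10), guarantee (2) allows excess loss $O(\epsilon mZ)=O(\gamma m)$. On the other hand, (5) gives

$$\mathcal L(\hat y)-\mathcal L(y^*)\gtrsim(m-1)\,\beta(1,\hat y_{(I)}-1)+m\sum_{j\ne I}|\hat y_{(j)}|^p.$$

For small $\gamma$, success therefore implies that $I$ is the only class on which $\hat y>1/2$.

Consider the execution on $b=0$. Unless the chosen row is among its queries, the algorithm returns the same output on our instance. Hence $0.9\le q/(Nm)+1/N$, and $q\gtrsim Nm\gtrsim Z^p(d/L)^{1\vee p/2}$.

*Part 2.* Let $\alpha=\sqrt{\epsilon/\gamma}$, and use the code matrix with $Z=\alpha^{-p}$. Make a uniformly random class $I$ a coin class with a uniformly random sign $s$. All other labels are $0$.

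On the event above, $\mathsf{OPT}\le m$ and, by (10), $\|Ax^*\|_p^p\lesssim m$. The allowed excess is $O(\gamma m\alpha^2)$, so success forces $\operatorname{sgn}\hat y_{(I)}=s$. The number $q_j$ of queries in class $j$ is fixed in advance. Conditioning on $I$ and applying Pinsker's inequality gives

$$0.89\le\Pr[\operatorname{sgn}\hat y_{(I)}=s]\le\frac12+\frac1{2N}\sum_j\sqrt{2\alpha^2q_j}\le\frac12+\frac12\sqrt{2\alpha^2q/N}.$$

Thus $q\gtrsim N/\alpha^2\gtrsim(d/L)\alpha^{-2-p}$.

*Part 3.* We use $N$ coin classes with independent uniform signs $s_1,\dots,s_N$.

For $p=1$, take $N=d$, rows $e_1,\dots,e_d$ and $\alpha=\epsilon/\gamma$. The optimum is attained by the identity link and $x=s$.

For $p>1$, take $\alpha=\sqrt{\epsilon/\gamma}$, $N=\lceil1/\alpha\rceil$ and rows $e_1,2e_1,\dots,Ne_1$. The optimal values are $O(\alpha)$, so they are attained by $x=C\alpha e_1$ and a piecewise linear link in $\mathsf{Lip}_1$.

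In both cases $\mathsf{OPT}+\|Ax^*\|_p^p\lesssim Nm$. For small $\gamma$, a successful output therefore has the correct sign on at least $0.9N$ classes. The expected fraction of correct signs is at least $0.89\cdot0.9>0.8$.

Given $s$, flipping $s_j$ changes the law of the transcript by a divergence of at most $4\alpha^2\,\mathbb E[q_j\mid s]$, where $q_j$ counts the queries in class $j$. By the inequalities of Pinsker and Jensen, the expected fraction of correct signs is at most $\frac12+\frac12\sqrt{2\alpha^2q/N}$. Hence $q\gtrsim N/\alpha^2$. ∎

In Part 1 the optimum is attained by the fixed link $\max\{t-1,0\}$. So the second assertion of Theorem 3.3 is tight up to logarithmic factors for all $d\ge CL$.

## References

1. J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. NIPS, 2007.
2. J. Bourgain, J. Lindenstrauss and V. Milman. Approximation of zonoids by zonotopes. *Acta Mathematica* 162, 1989.
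3. X. Chen and M. Dereziński. Query complexity of least absolute deviation regression via robust uniform convergence. COLT, 2021.
4. X. Chen and E. Price. Active regression via linear-sample sparsification. COLT, 2019.
5. M. B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. STOC, 2015.
6. P. Gaillard and S. Gerchinovitz. A chaining algorithm for online nonparametric regression. COLT, 2015.
7. A. Gajjar, C. Hegde and C. Musco. Active learning for single neuron models with Lipschitz non-linearities. AISTATS, 2023.
8. A. Gajjar, S. Kumar, A. Makkar, C. Musco and Y. Zhou. Improved leverage score sampling for constrained active linear regression. arXiv:2611.23801, 2026.
9. A. Gajjar, W. M. Tai, X. Xu, C. Hegde, Y. Li and C. Musco. Agnostic active learning of single index models with linear sample complexity. COLT, 2024.
10. C. W. In, Y. Li, W. M. Tai and X. Wu. Active regression for single-index models with unknown link functions. arXiv:2608.01287, 2026.
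11. C. Jung, C. Lee, M. Pai, A. Roth and R. Vohra. Moment multicalibration for uncertainty estimation. COLT, 2021.
12. M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
13. D. Lee, G. Noarov, M. Pai and A. Roth. Online minimax multiobjective optimization: multicalibeating and other applications. NeurIPS, 2022.
14. O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications* 35, 1990.
15. Y. Li and W. M. Tai. Near-optimal active regression of single-index models. ICLR, 2025.
16. C. Musco, C. Musco, D. P. Woodruff and T. Yasuda. Active linear regression for $\ell_p$ norms and beyond. FOCS, 2022.
17. V. Vovk, A. Takemura and G. Shafer. Defensive forecasting. AISTATS, 2005.

## A Additional Preliminaries

We use the dual Sudakov inequality [12]. If $g$ is a standard Gaussian vector in a Euclidean space with unit ball $B_2$, then every norm satisfies $\log\mathcal N(B_2,\|\cdot\|,t)\lesssim(\mathbb E\|g\|/t)^2$.

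*Proof of Lemma 2.2.* On the column space of $A$, define

$$\|y\|_A^2=\sum_i\lambda_i^{1-2/p}y_i^2,\qquad\|y\|_\lambda=\max_i|y_i|/\lambda_i^{1/p}.$$

The equation for the Lewis weights and Cauchy–Schwarz give the first inequality below, and the second is immediate:

$$\|y\|_\lambda^2\le\|y\|_A^2\le\|y\|_p^p\,\|y\|_\lambda^{2-p}.$$

Thus $\|y\|_u\le\|y\|_\lambda\le\|y\|_p$ on this space. Since $|f(s)|\le|s|$, the first assertion follows.

*The index.* Let $\mathcal B=\{Ax:\|Ax\|_p\le1\}$. A standard Gaussian vector for $\|\cdot\|_A$ satisfies $\mathbb E\|g\|_\lambda\lesssim\sqrt{\log(2n)}$. A subset of $\mathcal B$ with $\|\cdot\|_\lambda$-diameter at most $s$ has $\|\cdot\|_A$-diameter $O(s^{1-p/2})$. By dual Sudakov, it splits into $\exp(O(s^{-p}\log(2n)))$ pieces of $\|\cdot\|_\lambda$-diameter at most $s/2$. Iterating from $s=2$ gives

$$\log\mathcal N(\mathcal B,\|\cdot\|_u,t)\lesssim t^{-p}\log(2n).$$

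A volume argument also gives a $t$-net of $\mathcal B$ of size $(3/t)^d$ in $\|\cdot\|_p$, and hence in $\|\cdot\|_u$. Applying a link does not increase either distance.

*The link.* Split $[-1,1]$ into $[-1/n,1/n]$ and $O(\log(2n))$ dyadic intervals. After rescaling, the restrictions of $\mathsf{Lip}_1$ to each piece are uniformly bounded Lipschitz functions on a bounded interval. Their entropy in the supremum norm at radius $t$ is $O(1/t)$.

Hence there is a set of $\exp(O(t^{-1}\log(2n)))$ links that contains, for every $f\in\mathsf{Lip}_1$, some $f'$ with

$$|f(s)-f'(s)|\le t\max\{|s|,1/n\}\qquad(|s|\le1).$$

For $y\in\mathcal B$, this gives $\|f(y)-f'(y)\|_u\le t$ and $\|f(y)-f'(y)\|_p\le2t$. Combining the nets for the index and the link, and using $1/t\le t^{-p}$, proves both bounds. ∎

## B Analysis of Algorithm 1

The key fact is that, for a known label distribution, a single forecast passes all the tests.

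**Lemma B.1.** *All tests are continuous in $(\theta,B)$ and at most $1/2$. For every row $i$ and every random variable $B$ in $[-u_i/\eta,u_i/\eta]$, there is a forecast $\theta$ such that $\mathbb E\chi(G_j(i,\theta,B))\le0$ for all tests $j$.*

*Proof.* Continuity is clear, and $G_\circ\le1/C_0$. For $P\in\mathcal P_k$, put $z=z_{P,i}(a)$ and $\tau=\eta\pi_i(\sigma)/h_k$. From (6), (7) and $h_k\le2^{kp}$ we obtain

$$\tau\ge\frac{C_0}{16}\Big(\eta^{1-p}|z|^p+\min\{\sigma^p,\ \eta^{-p/2}|z|^p\}\Big). \tag{11}$$

Thus $|\bar\Delta|/\tau\le48/C_0$, and $G_P\le1/2$.

We use the following criterion. If $G\le1/2$ and, for some $v\ge0$,

$$\mathbb EG\le-v,\qquad\operatorname{Var}G\le\min\{v,1\}/16, \tag{12}$$

then $\mathbb E\chi(G)\le0$. Indeed, $\chi$ is increasing and $\chi''\le16$ on $(-\infty,1/2]$, so

$$\mathbb E\chi(G)\le\chi(\mathbb EG)+8\operatorname{Var}G\le-\frac v{1+v}+\frac{\min\{v,1\}}2\le0.$$

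Choose $a$ to minimize $\mathbb E|B-a|^p$ over $[-u_i,u_i]$, and choose $\sigma^p=\mathbb E|B|^p$. Then $r=B-a$ satisfies $\mathbb E|r|^p\le\sigma^p$.

*The test $G_\circ$.* Its mean is $-v$, where $v=\sigma^p/\pi_i(\sigma)\le1$. Its variance is at most $4\mathbb E|B|^{2p}/\pi_i(\sigma)^2\le4v/C_0$. So (12) holds.

*The test $G_P$.* If $z=0$, it is a nonpositive constant. Otherwise $a+z$ is feasible by (6), so the optimality of $a$ gives $z\,\mathbb E\psi(r)\le0$. The function $s\mapsto(s+|z|)^{p-2}$ is convex and decreasing, and $\mathbb E|r|\le\sigma$. By (4) and Jensen's inequality, there is a constant $c_1>0$ such that

$$\mathbb E\Delta(r,z)\le-c_1\mathbb E\beta(r,z)\le-c_1\beta(\sigma,z).$$

Since $\mathbb E|\Delta-\bar\Delta|\le\eta\sigma^p$, we get $\mathbb EG_P\le-\mu/\tau$, where

$$\mu=c_1\beta(\sigma,z)+\eta\sigma^p.$$

By (8), the inequality $2p-2\le p$ and Minkowski's inequality,

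$$\mathbb E\bar\Delta^2\le4z^2(\sigma+|z|)^{2p-2}.$$

If $\sigma\le\eta^{-1/2}|z|$, the first term of $\mu$ gives $\mathbb E\bar\Delta^2/\mu\lesssim\sigma^p+|z|^p$. If $\sigma>\eta^{-1/2}|z|$, the second term gives

$$\mathbb E\bar\Delta^2/\mu\lesssim z^2\sigma^{p-2}/\eta\le\eta^{-p/2}|z|^p.$$

In both cases (11) yields $\mathbb E\bar\Delta^2\lesssim\mu\tau/C_0$. Hence $\operatorname{Var}G_P\lesssim(\mu/\tau)/C_0$. Also $\operatorname{Var}G_P\le(48/C_0)^2$. For large $C_0$, (12) holds with $v=\mu/\tau$. ∎

The expression in brackets in (9) is a continuous payoff on a product of compact sets. By Lemma B.1, every distribution of $B$ has a response with nonpositive expected payoff. The minimax theorem for such games therefore supplies the distribution $\nu$. The choice of $T$ ensures that the selection probabilities sum to at most $1$, so Algorithm 1 is well defined.

*Proof of Theorem 3.1.* The output lies in $V$ and satisfies $\|\hat y\|_u\le1$ by construction. Assume that $\|b\|_p\le1$.

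**Three supermartingales.** Let $g_j^t$ be the value of test $j$ at the row selected in round $t$, or $0$ if no row is selected. Given the past and the current forecasts, its mean is

$$\bar g_j^t=\frac1T\sum_i\pi_i(\sigma_i^t)\,G_j(i,\theta_i^t,\tilde b_i).$$

Let $Q_t$ be the number of queries in the first $t$ rounds. Let $\kappa_j^0$ be the initial weights, which sum to $1$. The following are nonnegative supermartingales starting at $1$:

$$\sum_j\kappa_j^0\prod_{s\le t}\frac1{1-g_j^s},\qquad\sum_j\kappa_j^0\prod_{s\le t}(1-g_j^s)e^{\bar g_j^s},\qquad\exp\Big(Q_t-\frac2T\sum_{s\le t}\sum_i\pi_i(\sigma_i^s)\Big).$$

For the first, use $1/(1-g)=1+\chi(g)$ and sum (9) over all rows with $B=\tilde b_i$. For the second, use $(1-x)e^x\le1$. For the third, use $1+(e-1)x\le e^{2x}$ for $x\ge0$.

By Markov's inequality, with probability at least $1-\delta$ all three are at most $3/\delta$ at time $T$. We work on this event. Multiplying the $j$-th terms of the first two gives

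$$\sum_t\bar g_j^t\le2\log\frac3{\delta\kappa_j^0}\qquad\text{for every test }j. \tag{13}$$

**The error.** Write $\langle F\rangle=\frac1T\sum_t\sum_iF_i^t$ and $r_i^t=\tilde b_i-a_i^t$. For the test $G_\circ$, (13) gives

$$\langle\sigma^p\rangle\le2\|\tilde b\|_p^p+2\log(6/\delta)\lesssim\Lambda. \tag{14}$$

For $P\in\mathcal P_k$, the right side of (13) is $O(\Lambda^2h_k)$. Therefore

$$\big\langle\bar\Delta(r,z_P(a))\big\rangle\le2\eta\langle\sigma^p\rangle+O(\eta\Lambda^2)=O(\eta\Lambda^2).$$

Fix $y\in Y$, with cells $P_1,\dots,P_K$. The function $\Delta(r,\cdot)$ is concave and vanishes at $0$, so it is subadditive on numbers of a common sign. By (6),

$$\langle|r|^p\rangle-\|y-\tilde b\|_p^p=\langle\Delta(r,y-a)\rangle\le\sum_{k=1}^K\big\langle\Delta(r,z_{P_k}(a))\big\rangle\le K\eta\langle|r|^p\rangle+O(\eta\Lambda^3).$$

Since $K\eta\le1/2$ and $\|y-\tilde b\|_p^p\le4$, this first shows that $\langle|r|^p\rangle=O(1)$. By convexity it then gives

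$$\|\hat y-\tilde b\|_p^p\le\langle|r|^p\rangle\le\|y-\tilde b\|_p^p+O(\eta\Lambda^3).$$

It remains to undo the clipping. If $\|y'\|_u\le1$, then $|y_i'|\le\eta|\tilde b_i|\le\eta|b_i|$ on every clipped coordinate. Hence

$$\mathcal L(y')-\|y'-\tilde b\|_p^p=\|b\|_p^p-\|\tilde b\|_p^p+O(\eta).$$

Applying this to $\hat y$ and $y$ proves $\mathcal L(\hat y)\le\mathcal L(y)+\epsilon$.

**The number of queries.** The non-adaptive version makes at most $T$ queries. For the adaptive version, the third supermartingale gives $Q_T\le2\langle\pi\rangle+\log(3/\delta)$.

The maximum in (7) is at most $H\sigma^p$. Using $h_k\le d+2^k$ and $\min\{s^p,t^p\}\le s^{p-1}t$, it is also at most $d\sigma^p+\eta^{-1/2}\sigma^{p-1}u_i$. Hölder's inequality gives $\langle\sigma^{p-1}u\rangle\le\langle\sigma^p\rangle^{1-1/p}W^{1/p}$. Together with (14),

$$Q_T\lesssim\Lambda\left(\frac d{\eta^p}+\min\left\{\frac H\eta,\frac{d^{1/p}}{\eta^{3/2}}\right\}\right).$$

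We stop and return $0$ if this budget would be exceeded. The query bound then holds for every $b$, and nothing changes on the event above. ∎

## C $(1+\epsilon)$-Approximation

For independent Lewis samples $i_1,\dots,i_m$, define

$$\hat\rho(y,y')^2=\frac Wm\sum_{s=1}^m\frac{\big(\phi(b_{i_s}-y_{i_s})-\phi(b_{i_s}-y'_{i_s})\big)^2}{w_{i_s}}.$$

This is an unbiased estimate of $\rho(y,y')^2$, and it can be computed from the sampled labels.

**Lemma C.1.** *There is $m=\tilde O(d/\epsilon)$ with the following property. Fix any $b$, any $R>0$ and any $y'$ with $\|y'\|_u\le R$. With probability at least $0.99$,*

$$\rho(y,y')^2\lesssim\hat\rho(y,y')^2+\epsilon R^p\qquad\text{for all }y\in\mathcal Y_R.$$

*Proof.* By homogeneity, take $R=1$. Put $r=b-y'$ and $t_k=2^{-k}$ for $0\le k\le K'$, where $K'$ is least with $t_{K'}^pW\le\epsilon$. For each $k$, fix a $(t_k/4)$-net of $\mathcal Y_1$ in $\|\cdot\|_u$ from Lemma 2.2. For $y\in\mathcal Y_1$ with nearest net point $\bar y$, let

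$$S_k(y)=\{i:|\bar y_i-y_i'|\ge\tfrac34t_ku_i\}.$$

There are $\exp(\tilde O(t_k^{-p}))$ such sets. With $z=y-y'$,

$$\{i:|z_i|\ge t_ku_i\}\subseteq S_k(y)\subseteq\{i:|z_i|\ge t_ku_i/2\}.$$

Define $F_i(y)=\sum_k\beta(r_i,t_ku_i)\mathbf 1\{i\in S_k(y)\}$. We have $|z_i|\le2u_i$. Also $\beta(r_i,sz_i)\le s^p\beta(r_i,z_i)$ for $0\le s\le1$, and $\beta$ grows by a factor of at most $4$ when its second argument doubles. It follows that

$$F_i(y)\lesssim\beta(r_i,z_i)\le4F_i(y)+t_{K'}^pw_i. \tag{15}$$

Fix $k$ and one of the sets $S$, and let $\mu=\sum_{i\in S}\beta(r_i,t_ku_i)$. Its importance-weighted estimate $\hat\mu$ is a sum of $m$ independent variables in $[0,Wt_k^p/m]$. By the Chernoff bound, with probability at least $1-\delta'$,

$$\mu\le2\hat\mu+\frac{8Wt_k^p}m\log\frac1{\delta'}.$$

A union bound over all $k$ and $S$ needs $\log(1/\delta')=\tilde O(t_k^{-p})$, so every additive term is $\tilde O(W/m)$. Summing over $k$ and applying (15) and (4) completes the proof. ∎

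**Candidate scales.** Draw $\lceil5W/\epsilon^p\rceil$ Lewis samples. Let $M$ be the largest observed value of $|b_i|/u_i$, and let $U=\{i:|b_i|>Mu_i\}$.

With probability at least $0.99$, we have $\sum_{i\in U}w_i\le\epsilon^p$. To see this, order the rows by decreasing $|b_i|/u_i$. The shortest prefix of weight greater than $\epsilon^p$ is missed with probability at most $e^{-5}$. We work on the event that it is hit.

For $y\in\mathcal Y_R$ we then have $\|y_U\|_p\le\epsilon R$. By convexity and Hölder's inequality,

$$\mathcal L(0)-\mathcal L(y)\le\|b_{U^c}\|_p^p+p\|b\|_p^{p-1}\|y_U\|_p\le WM^p+p\epsilon R\|b\|_p^{p-1}.$$

Thus

$$\mathcal L(0)\le\mathcal L(y)+3\epsilon R^p\qquad\text{if }y\in\mathcal Y_R\text{ and }R\ge\max\{\|b\|_p,\,WM/\epsilon\}. \tag{16}$$

We will also use that every pair $(f,x)$ satisfies

$$\max\{\|b\|_p,\|Ax\|_p\}^p\lesssim\mathcal L(f(Ax))+\|Ax\|_p^p. \tag{17}$$

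If $M=0$, we return $\hat x=0$. By (16) and (17), this suffices for both theorems after rescaling $\epsilon$.

Otherwise, set $J=\lceil\log_2(nW/\epsilon)\rceil$ and $R_j=2^jM/n$ for $0\le j\le J$. Then $R_0\le\|b\|_p$, because $u_i\ge1/n$, and $R_J\ge WM/\epsilon$. For each $j<J$, apply Theorem 3.1 to $b/R_j$ with $\delta=1/(100J)$ and a set $Y$ specified below. Multiply its output by $R_j$ to obtain $y^j$. Put $y^J=0$. With probability at least $0.99$, all runs with $R_j\ge\|b\|_p$ succeed, and we work on this event as well.

*Proof of Theorem 3.2.* Let $Y\subseteq\mathcal Y_1$ be an $\epsilon^{1/p}$-net in $\|\cdot\|_p$ from Lemma 2.2, so that $H=\tilde O(d+\epsilon^{-1/p})$. Put $R_*=\max\{\|b\|_p,\|Ax^*\|_p\}$. Let $j_*$ be the least $j$ with $R_j\ge R_*$, or $J$ if there is none. Then $R_{j_*}\le2R_*$. We claim that

$$\rho(y^j,y^*)^2\lesssim\epsilon\,(R_j\vee R_*)^p\qquad(j_*\le j\le J). \tag{18}$$

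For $j<J$, some point of $R_jY$ is within $\epsilon^{1/p}R_j$ of $y^*$. By (5), its excess loss is $O(\epsilon R_j^p)$. Theorem 3.1 gives the same bound for $y^j$, and (5) then gives (18). For $j=J$, use (16) with $R=R_J\vee R_*$, followed by (5).

Now draw a fresh sample as in Lemma C.1. Let $C_1$ be a large constant. Call $y\in\mathcal Y_{R_j}$ a *witness for $j$* if

$$\hat\rho(y,y^l)^2\le C_1J\epsilon R_l^p\qquad\text{for all }l\text{ with }j\le l\le J.$$

The vector $0$ is a witness for $J$. The algorithm finds the least $\hat j$ that has a witness $\hat y$. It returns a representation $\hat y=\hat f(A\hat x)$ with $\|A\hat x\|_p\le R_{\hat j}$.

If $j_*<J$, then (18), Markov's inequality and a union bound show that $y^*$ is a witness for $j_*$ with probability at least $0.99$. So $\hat j\le j_*$, which is also true when $j_*=J$. It follows that $\|A\hat x\|_p\le2R_*$ and $\hat y\in\mathcal Y_{R_{j_*}}$.

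Lemma C.1 with $y'=y^{j_*}$ gives $\rho(\hat y,y^{j_*})^2\lesssim J\epsilon R_*^p$. By the triangle inequality, (18), (5) and (17),

$$\mathcal L(\hat y)-\mathsf{OPT}\lesssim J\epsilon R_*^p\lesssim J\epsilon\big(\mathsf{OPT}+\|Ax^*\|_p^p\big).$$

Dividing $\epsilon$ by a logarithmic factor gives (2). The total failure probability is at most $0.04$, and the query bounds follow from Theorem 3.1. In the non-adaptive version, neither $J$ nor any sampling distribution depends on $b$, so all queries can be fixed in advance. ∎

*Proof of Theorem 3.3.* Let $Y\subseteq\mathcal Y_1$ be an $\epsilon$-net in $\|\cdot\|_p$ from Lemma 2.2, so that $H=\tilde O(d+1/\epsilon)$. Consider any pair $(f,x)$, and put $R=\max\{\|b\|_p,\|Ax\|_p\}$.

If $R\le R_{J-1}$, choose $j<J$ with $R\le R_j\le2R$. Some point of $R_jY$ is within $2\epsilon R$ of $f(Ax)$, so its loss is at most $\mathcal L(f(Ax))+O(\epsilon R^p)$. Theorem 3.1 gives the same bound for $y^j$. If $R>R_{J-1}$, apply (16) at scale $2R$. In either case, (17) gives

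$$\min_j\mathcal L(y^j)\le(1+O(\epsilon))\,\mathcal L(f(Ax))+O(\epsilon)\|Ax\|_p^p.$$

This holds for all $(f,x)$ on the same event.

For $1<p<2$, Musco et al. [16] solve active linear $\ell_p$-regression with $k$ columns to a factor $1+\epsilon$, with probability $0.99$, using $\tilde O(k/\epsilon)$ queries. Apply their algorithm to the columns $y^0,\dots,y^{J-1}$. It returns a vector $\hat y$ in their span with $\mathcal L(\hat y)\le(1+O(\epsilon))\min_j\mathcal L(y^j)$. Since $\hat y\in V$, Lemma 2.1 writes it as $\hat f(A\hat x)$. Rescaling $\epsilon$ gives (3).

For one given link $f$, use in the $j$-th run an $\epsilon$-net of $\{f(Ax)/R_j:\|Ax\|_p\le R_j\}\subseteq\mathcal Y_1$. A volume argument gives $H=\tilde O(d)$, so the total number of queries is $\tilde O(d/\epsilon^p)$. ∎
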